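\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.2in]{geometry}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\newtheorem{Rem}[Lem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\SSig}{\mathfrak{S}}
\newcommand{\Sig}{\operatorname{S}}
\newcommand{\Var}{\operatorname{V}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\kernel}{\operatorname{k}}
\newcommand{\KK}{\operatorname{K}}
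\newcommand{\tensalg}{\operatorname{T}(\calH)}

\title{Discretizing the signature without bounded variation:\\
an exact criterion and sharp rates for sequentialized kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kir\'aly and Oberhauser proved that the discrete signature of a sampled Hilbert space valued path converges to its signature when the path has bounded variation. We replace this hypothesis by a necessary and sufficient one. For an arbitrary continuous path, the discrete signature converges in the full tensor algebra if and only if its second level converges, and the two errors are comparable.

We then determine when the sequentialization of a Mat\'ern kernel of order $\nu$ converges on all paths of H\"older smoothness $\alpha$. This happens exactly when $\nu>1/4$, $\alpha>1/2$ and $2\nu\alpha\ge1$. The boundary case includes the Laplace kernel on all rectifiable paths. For $\nu<1$ we also find the exact worst-case order of the feature error.
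\end{abstract}

\section{Introduction}

{\bf Sequential kernels are computed from samples}, so one wants to know that they stabilize when the sampling is refined. The basic guarantee is the discretization theorem of Kir\'aly and Oberhauser \cite[Theorem 5]{KO}. For a continuous path $x$ of finite length $\Var(x)$ in a Hilbert space $\calH$, it compares the discrete signature $\SSig(x(\bt))=\prod_i(1+x(t_{i+1})-x(t_i))$ with the signature $\Sig(x)$, and gives
\begin{equation}\label{eq:KO}
\|\SSig(x(\bt))-\Sig(x)\|\le \Var(x)\,e^{\Var(x)}\max_i\Var(x|_{[t_i,t_{i+1}]}).
\end{equation}
In applications $x=\phi\circ\sigma$, where $\sigma$ is the observed path and $\phi$ is the feature map of a static kernel.

{\bf Three questions} are left open by \eqref{eq:KO}:
\begin{enumerate}[label=(\Alph*)]
\item Finite length is sufficient for convergence. Which condition is {\bf necessary and sufficient}?
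\item The estimate is one-sided. Which quantity determines the {\bf true order of the error}?
\item For the Laplace kernel, $\phi\circ\sigma$ has infinite length even if $\sigma$ is a straight line. Which {\bf non-smooth static kernels} have a convergent sequentialization?
\end{enumerate}
We answer them as follows:
\begin{enumerate}[label=(\Alph*)]
\item The discrete signature converges exactly when the {\bf single integral} $\int x\otimes dx$ exists. The error at all levels together is comparable to the error in this integral (Section~\ref{sec:main}).
\item The error is $O(h^\gamma)$ at mesh $h$ exactly when the {\bf Gram matrices of the increments} have Frobenius norm $O(h^\gamma)$ (Section~\ref{sec:gram}).
\item For Mat\'ern and powered exponential kernels we find the {\bf exact region of convergence}, including its boundary, and in the non-smooth range the exact rates (Section~\ref{sec:matern}).
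\end{enumerate}

\subsection{Why the second level decides}

The proof of \eqref{eq:KO} adds up the norms of the errors made on the sampling intervals. In infinite dimension these errors can be almost orthogonal. Their sum can then be small while the sum of their norms diverges.

We use two observations instead. First, any subset of the sampling intervals may be refined. Hence convergence at level two forces every subsum of the local errors to be small. Second, in a Hilbert space this property survives when the local errors are tensored with arbitrary bounded vectors, by the little Grothendieck inequality. The errors at higher levels are built from such products.

\subsection{Non-smooth static kernels}

For the Mat\'ern kernel of order $\nu<1$, the feature map is only $\nu$-H\"older. Young integration handles paths $\sigma$ of smoothness $\alpha$ when $\nu\min(\alpha,1)>1/2$. We show that the correct condition is $\nu>1/4$ together with $\nu\alpha\ge1/2$. Thus smoothness of $\sigma$ beyond Lipschitz continuity helps, although it does not improve the H\"older exponent of $\phi\circ\sigma$. On the line $\nu\alpha=1/2$ convergence holds for every path, but is not uniform on bounded sets of paths.

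\subsection{Prior art}

Related results come from three directions.

\paragraph{Approximation of signature kernels.}
Chevyrev and Oberhauser \cite[Appendix G]{CO} extend the discretization theory, with rates, to $p$-rough paths. The Goursat equation of Salvi et al.\ \cite{Salvi} has led to higher order solvers \cite{CPP,LLS} and to a two-parameter rough theory \cite{CCIT}. For $p\ge2$ these approaches start from a given rough path. Mat\'ern kernels are among the proposed static kernels \cite{Toth}, and for small $\nu$ the existence of such a rough path is part of the question.

\paragraph{Young integrals and rough paths.}
Iterated and product integrals exist under finite $p$-variation with $p<2$ \cite{Young,Lyons,DN}. Yang \cite{Yang} gives Dini-type sufficient conditions and counterexamples at $p=2$. Lyons' extension theorem \cite{Lyons} constructs all levels from the first $\lfloor p\rfloor$, and our induction over levels is modelled on it. In finite dimension the existence part of Theorem~\ref{thm:main} reduces to its case $p=2$. In infinite dimension our paths can have any variation exponent below $4$, so the extension theorem would need the third level as an input.

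\paragraph{Gaussian processes.}
A Hilbert space valued path defines a Gaussian process with covariance $\langle x(s),x(t)\rangle$. In that setting the threshold $1/4$ is due to Coutin and Qian \cite{CQ}. Friz and Victoir \cite{FV} construct iterated integrals when the covariance has finite two-dimensional $\rho$-variation with $\rho<2$. Friz and Riedel \cite{FR} obtain rates at each fixed level, up to an arbitrarily small loss in the exponent; see Huber \cite{Huber} for recent sharp results on truncated signatures. The three regimes in \eqref{eq:eps} below appear in the work of Neuenkirch, Tindel and Unterberger \cite{NTU} on the fractional L\'evy area, which corresponds here to level two along a straight line. The critical paths of Section~\ref{sec:matern} can fail the condition $\rho<2$, see Remark~\ref{rem:outside}.

\section{Notation for partitions and increments}

Let $\calH$ be a real Hilbert space. The powers $\calH^{\otimes m}$ carry the Hilbert tensor norm, and $\tensalg$ is their Hilbert direct sum. For $g=(g^m)_{m\ge0}$ we also use the complete, submultiplicative norm $\|g\|_1=\sum_m\|g^m\|\ge\|g\|$. Paths $x:[0,1]\to\calH$ are always continuous. We write $x_I=x(b)-x(a)$ and $|I|=b-a$ for $I=[a,b]$.

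\begin{Def}
A \emph{packing} is a finite family of non-degenerate closed intervals with disjoint interiors. We write $\calG\prec\calF$ if $\calG$ is a packing and each of its members lies in a member of $\calF$. A partition $\bt$ is identified with the packing of its cells, and its mesh is $|\bt|$. We write $\bu\supseteq\bt$ if the partition $\bu$ refines $\bt$.
\end{Def}

\begin{Def}
Following \cite{KO}, the discrete signature and its kernel are
\[
\SSig(x(\bt))=\prod_{I\in\bt}(1+x_I),\qquad
\KK^+(x(\bs),y(\bt))=\langle\SSig(x(\bs)),\SSig(y(\bt))\rangle,
\]
with the factors in chronological order. For a kernel $\kernel$ with feature map $\phi$, the \emph{sequentialization} $\kernel^+$ is $\KK^+$ applied to the images of the samples under $\phi$.
\end{Def}

The second level of the discrete signature is the Riemann--Stieltjes sum
\[
\SSig^2(x(\bt))=\sum_i x_{[0,t_i]}\otimes x_{[t_i,t_{i+1}]}.
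\]

\begin{Def}
The path $x$ is \emph{self-integrable} if $\SSig^2(x(\bt))$ has a limit $X$ in $\calH^{\otimes2}$ as $|\bt|\to0$. In that case we put
\[
E(\bt)=\sup_{\bu\supseteq\bt}\|\SSig^2(x(\bu))-X\|,\qquad
e_2(h)=\sup_{|\bt|\le h}E(\bt),\qquad A(x)=e_2(1).
\]
\end{Def}

Limits as $|\bt|\to0$ are taken over all partitions. The definitions apply equally on other compact intervals. Composing $x$ with a continuous non-decreasing surjection preserves self-integrability and $A(x)$.

\section{Discretizing the signature of a continuous path}\label{sec:main}

Our first result replaces \eqref{eq:KO}. In this section $C$ denotes absolute constants.

\begin{Thm}\label{thm:main}
For a continuous path $x:[0,1]\to\calH$ the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $x$ is self-integrable;
\item $\SSig(x(\bt))$ has a limit $\Sig(x)$ in $\tensalg$ as $|\bt|\to0$;
\item $\KK^+(x(\bs),x(\bt))$ has a finite limit as $|\bs|,|\bt|\to0$.
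\end{enumerate}
If they hold, then $A=A(x)$ is finite, and:
\begin{enumerate}[label=(\roman*)]
\item For every partition $\bt$ we have $\|\SSig(x(\bt))\|\le Ce^{CA^2}$ and
\[
E(\bt)\le\sup_{\bu\supseteq\bt}\|\SSig(x(\bu))-\Sig(x)\|\le Ce^{CA^2}E(\bt).
\]
\item The limit is the series of iterated integrals. That is, $\Sig(x|_{[0,t]})=1+\int_0^t\Sig(x|_{[0,u]})\otimes dx(u)$, where the integral is a limit of left-point sums.
\item The factor $Ce^{CA^2}$ cannot be replaced by one of size $e^{o(A^2)}$ as $A\to\infty$.
\end{enumerate}
\end{Thm}

Writing $e(h)=\sup_{|\bt|\le h}\|\SSig(x(\bt))-\Sig(x)\|$, we obtain in particular
\begin{equation}\label{eq:twosided}
e_2(h)\le e(h)\le Ce^{CA^2}e_2(h).
\end{equation}
The proof occupies the next two subsections.

\subsection{A norm for families of local errors}

\begin{Def}
For a finite family $v=(v_i)$ in a Hilbert space, let
\[
N(v)=\sup\Big\|\sum_ia_i\otimes v_i\Big\|,
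\]
where the $a_i$ range over the unit ball of an arbitrary Hilbert space.
\end{Def}

\begin{Lem}\label{lem:N}
$N$ is a norm on families with a given index set, and $\|\sum_iv_i\|\le N(v)$. It does not increase when members are deleted, or when a group of members is replaced by its sum. Moreover:
\begin{enumerate}[label=(\roman*)]
\item $N((a_i\otimes v_i\otimes b_i)_i)\le\max_i\|a_i\|\,\max_i\|b_i\|\,N(v)$.
\item The concatenation $v\sqcup w$ of two families satisfies $N(v)^2+N(w)^2\le N(v\sqcup w)^2$.
\item $N(v)\le\sqrt{2\pi}\,\max_B\|\sum_{i\in B}v_i\|$, where $B$ ranges over sets of indices.
\end{enumerate}
\end{Lem}

\begin{proof}
The first assertions follow from the definition, by taking some $a_i$ zero or equal. Part (i) holds because permuting tensor factors is an isometry. For (ii), choose the multipliers of $v$ and of $w$ in orthogonal spaces.

Part (iii) is a form of the little Grothendieck inequality \cite{Pisier}, and we recall its Gaussian proof. By convexity we may take the $a_i$ to be unit vectors in some $\RR^n$. Let $g$ be a standard Gaussian vector and $Z=\sum_i\operatorname{sgn}\langle g,a_i\rangle\,v_i$. Then $\EE[g\otimes Z]=\sqrt{2/\pi}\sum_ia_i\otimes v_i$. Bessel's inequality gives $\|\EE[g\otimes Z]\|^2\le\EE\|Z\|^2$, and $Z$ is a difference of two subsums.
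\end{proof}

\begin{Lem}\label{lem:X}
Let $x$ be self-integrable. Then $A(x)<\infty$, and the restriction of $x$ to each interval $J$ is self-integrable. Its limit $X_J$ satisfies, for every partition $\bu$ of $J$,
\begin{equation}\label{eq:chen}
X_J-\SSig^2(x(\bu))=\sum_{I\in\bu}X_I,\qquad\qquad X_J+X_J^\top=x_J\otimes x_J .
\end{equation}
\end{Lem}

\begin{proof}
Choose $h>0$ with $e_2(h)\le1$. Any partition reaches mesh $h$ after at most $\lceil1/h\rceil$ insertions of points. Each insertion changes $\SSig^2$ by at most $\sup_I\|x_I\|^2$. Hence $A(x)<\infty$.

Extend two partitions of $J$ by the same fine partition of the complement. The difference of their second levels is unchanged, so the Cauchy criterion gives $X_J$. The first identity follows from multiplicativity of $\SSig$ on refining each cell of $\bu$.

The sums $\sum_{I\in\bu}x_I^{\otimes2}$ converge to the symmetric tensor $Z=x_J^{\otimes2}-X_J-X_J^\top$. A classical argument (cf.\ \cite{Freedman}) shows that $Z=0$. Fix $v\in\calH$. By the intermediate value theorem, a cell on which $\langle v,x\rangle$ has a non-zero increment can be cut into $n$ cells with equal increments. This divides $\sum_I\langle v,x_I\rangle^2$ by $n$. Hence $\langle Z,v\otimes v\rangle=0$ for all $v$.
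\end{proof}

\begin{Def}
For self-integrable $x$ and a packing $\calF$, let $W(\calF)=\sup_{\calG\prec\calF}N((X_I)_{I\in\calG})$. We write $W(J)=W(\{J\})$, with $W(J)=0$ if $J$ is a point.
\end{Def}

\begin{Lem}\label{lem:W}
We have $W(\bt)\le\sqrt{2\pi}\,E(\bt)$ and $\|x_J\|^2\le2W(J)$. If $\calF\prec\{J\}$, then $\sum_{I\in\calF}W(I)^2\le W(J)^2$.
\end{Lem}

\begin{proof}
Let $\calG\prec\bt$. Take refinements $\bu$ of $\bt$ that contain the members of $\calG$ as cells, and whose other cells shrink to length zero. By \eqref{eq:chen}, $X-\SSig^2(x(\bu))\to\sum_{I\in\calG}X_I$. So this sum has norm at most $E(\bt)$. The same is true for every subfamily of $\calG$, and Lemma~\ref{lem:N}(iii) gives the first claim. The other two follow from \eqref{eq:chen} and Lemma~\ref{lem:N}(ii).
\end{proof}

\subsection{From the second level to all levels}

Let $x$ be self-integrable and let $\bu$ be a partition. A \emph{grid interval} is an interval $J$ with endpoints in $\bu$. We write $Y_J=\prod_{I\in\bu,\,I\subseteq J}(1+x_I)$ and denote its levels by $Y^m_J$. The following bounds do not depend on $\bu$.

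\begin{Prop}\label{prop:levels}
Let $\calF$ be a packing of grid intervals with $W(J)\le\delta$ for all $J\in\calF$. Then
\begin{equation}\label{eq:family}
N\big((Y^m_J)_{J\in\calF}\big)\le74^m\,W(\calF)\,\delta^{(m-2)/2},\qquad m\ge2.
\end{equation}
Furthermore, every grid interval $J$ satisfies
\begin{equation}\label{eq:single}
\|Y_J^m\|\le74^m\,W(J)^{m/2},\qquad m\ge1.
\end{equation}
\end{Prop}

\begin{proof}
Define $c_1=\sqrt2$ and $c_m=13\sum_{k=1}^{m-1}c_kc_{m-k}$. This is the Catalan recursion, so $c_m\le52^{m-1}2^{m/2}\le74^m$. We prove both bounds by induction with $c_m$ in place of $74^m$. For $m\ge2$, \eqref{eq:single} is the case $\calF=\{J\}$ of \eqref{eq:family}. For $m=1$ it is in Lemma~\ref{lem:W}. For $m=2$ we have $Y_J^2=X_J-\sum_{I\in\bu,\,I\subseteq J}X_I$, so the left side of \eqref{eq:family} is at most $2W(\calF)$.

Let $m\ge3$. Split each $J\in\calF$ into consecutive grid intervals $J^-,J^0,J^+$ as follows. Let $J^-$ be the longest initial grid interval other than $J$ with $W(J^-)^2\le W(J)^2/2$. Let $J^0$ be the next cell, and $J^+$ the rest. The intervals $J^\pm$ may be points. By maximality and Lemma~\ref{lem:W}, also $W(J^+)^2\le W(J)^2/2$. Since $Y_{J^0}=1+x_{J^0}$,
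\[
Y^m_J=Y^m_{J^-}+Y^m_{J^+}+Z_J,\qquad
Z_J=Y^{m-1}_{J^-}\otimes Y^1_{J^0}+\sum_{k=1}^{m-1}Y^k_{J^-\cup J^0}\otimes Y^{m-k}_{J^+}.
\]
Each product in $Z_J$ has a factor of degree at least two. Apply \eqref{eq:family} to that factor and \eqref{eq:single} to the other. Lemma~\ref{lem:N}(i) gives
\[
N\big((Z_J)_{J\in\calF}\big)\le2\sum_{k=1}^{m-1}c_kc_{m-k}\;W(\calF)\,\delta^{(m-2)/2}.
\]
The non-degenerate intervals $J^\pm$ form a packing $\calF'\prec\calF$. Thus $W(\calF')\le W(\calF)$, and $\delta$ may be replaced by $\delta/\sqrt2$ for $\calF'$. Also
\[
N\big((Y^m_J)_{J\in\calF}\big)\le N\big((Y^m_J)_{J\in\calF'}\big)+N\big((Z_J)_{J\in\calF}\big).
\]
We iterate until the packing is empty, which happens because each step removes a cell. As $2\sum_{n\ge0}2^{-n(m-2)/4}\le2/(1-2^{-1/4})<13$, this closes the induction.
\end{proof}

Put $\delta_0=148^{-2}$. By \eqref{eq:single}, $W(J)\le\delta_0$ implies $\|Y_J\|_1\le2$.

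\begin{Prop}\label{prop:M}
Let $M=\sum_{m\ge0}\sup_{\bu,J}\|Y^m_J\|$. Then $M\le4e^{CA^2}$.
\end{Prop}

\begin{proof}
Let $w=W([0,1])\le\sqrt{2\pi}A$. Cut a grid interval $J$ from left to right into $J_1,I_1,J_2,I_2,\dots$, where $J_k$ is the longest grid interval with $W(J_k)\le\delta_0$ and $I_k$ is the following cell. Each complete pair has $W(J_k\cup I_k)>\delta_0$. By Lemma~\ref{lem:W} there are at most $w^2/\delta_0^2$ such pairs. Moreover,
\[
\|Y_{I_k}\|_1=1+\|x_{I_k}\|\le2+\|x_{I_k}\|^4\le2\exp\big(2W(I_k)^2\big).
\]
Hence $\|Y_J\|_1\le2\cdot4^{w^2/\delta_0^2}e^{2w^2}$. Apply this bound to the path $2x$, which multiplies $w$ by $4$ and $Y^m_J$ by $2^m$. We get $\|Y^m_J\|\le2^{1-m}e^{CA^2}$, and we sum over $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (b) implies (a) and (c). Expanding $\|\SSig(x(\bs))-\SSig(x(\bt))\|^2$ shows that (c) implies (b).

Assume (a). Let $\bu\supseteq\bt$, and let $I_1,I_2,\dots$ be the cells of $\bt$. Telescoping gives
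\[
\SSig(x(\bu))-\SSig(x(\bt))=\sum_i\Big(\prod_{j<i}Y_{I_j}\Big)\big(Y_{I_i}-1-x_{I_i}\big)\Big(\prod_{j>i}(1+x_{I_j})\Big).
\]
Expand the three factors into levels and apply Lemma~\ref{lem:N}(i). If $W(\bt)\le\delta_0$, then \eqref{eq:family} yields
\[
\|\SSig(x(\bu))-\SSig(x(\bt))\|_1\le M^2\sum_{m\ge2}N\big((Y^m_I)_{I\in\bt}\big)\le2\cdot74^2M^2\,W(\bt).
\]
If $W(\bt)>\delta_0$, the left side is at most $2M\le2MW(\bt)/\delta_0$. In both cases it is at most $CM^2E(\bt)$. Passing to common refinements proves (b), with convergence in $\|\cdot\|_1$, and gives $\|\SSig(x(\bt))-\Sig(x)\|_1\le CM^2E(\bt)$. Since $E$ decreases under refinement, Proposition~\ref{prop:M} gives the upper bounds in (i). The lower bound follows by projecting to level two.

For (ii), write $S_J=\Sig(x|_J)$. Multiplicativity and the bounds of both propositions pass from $Y_J$ to $S_J$. For a partition $\bt$ of $[0,t]$ with cells $I_i=[t_i,t_{i+1}]$,
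\[
S_{[0,t]}-1-\sum_iS_{[0,t_i]}\otimes x_{I_i}=\sum_iS_{[0,t_i]}\big(S_{I_i}-1-x_{I_i}\big).
\]
As above, for small mesh the right side has norm at most $CMW(\bt)$, which tends to zero.

For (iii), let $x$ run successively around $n$ unit squares that have a corner at $0$ and lie in mutually orthogonal planes $P_1,\dots,P_n$. The second level of each loop has squared norm $2$. By orthogonality, $\|X\|=\sqrt{2n}$, and the squared norms of the signatures of the loops multiply, so $\|\Sig(x)\|^2\ge3^n$. In any sum $\SSig^2(x(\bt))$, the terms whose left endpoint belongs to the $j$-th loop lie in $P_j\otimes\calH$. Their norms add up to at most $\sqrt2(4+\sqrt2)<8$. Thus $\sqrt{2n}\le A\le10\sqrt n$. For $\bt=\{0,1\}$ we have $E(\bt)=A$, while the full error is at least $\sqrt{3^n-1}$.
\end{proof}

The Cauchy--Schwarz inequality turns Theorem~\ref{thm:main} into a statement about kernel values.

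\begin{Cor}\label{cor:kernel}
If $x$ and $y$ are self-integrable, with second level errors $E_x$ and $E_y$, then
\[
\big|\KK^+(x(\bs),y(\bt))-\langle\Sig(x),\Sig(y)\rangle\big|\le Ce^{C(A(x)^2+A(y)^2)}\big(E_x(\bs)+E_y(\bt)\big).
\]
\end{Cor}

\begin{Rem}
If $x$ has bounded variation, then $\|X_I\|\le\Var(x|_I)^2/2$, so $E(\bt)\le\frac12\Var(x)\max_{I\in\bt}\Var(x|_I)$. This recovers the order of \eqref{eq:KO}, though not its explicit constant.
\end{Rem}

\section{Reading the rate from the Gram matrix}\label{sec:gram}

The quantity $E(\bt)$ refers to the limit $X$. We now bound it from both sides in terms of the samples alone.

\begin{Def}
For a finite family $\calF$ of intervals, let
\[
Q(\calF)=\Big\|\sum_{I\in\calF}x_I\otimes x_I\Big\|=\Big(\sum_{I,J\in\calF}\langle x_I,x_J\rangle^2\Big)^{1/2}.
\]
The last expression also defines $Q$ for countable families. Let $q(h)$ be the supremum of $Q(\calF)$ over packings whose members have lengths in $(h/2,h]$.
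\end{Def}

For $x=\phi\circ\sigma$, the entries $\langle x_I,x_J\rangle$ are the mixed second differences of the static kernel, from which the algorithms of \cite{KO} start. The function $Q$ is monotone in $\calF$, subadditive under unions, and at most $\sum_I\|x_I\|^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
\Big\|\sum_ix_{I_i}\otimes x_{J_i}\Big\|^2=\sum_{i,j}\langle x_{I_i},x_{I_j}\rangle\langle x_{J_i},x_{J_j}\rangle\le Q((I_i)_i)\,Q((J_i)_i).
\end{equation}

\begin{Thm}\label{thm:gram}
Let $x:[0,1]\to\calH$ be continuous.
\begin{enumerate}[label=(\roman*)]
\item If $x$ is self-integrable, then $q(h)\le2e_2(h)$.
\item If $\sum_{j\ge0}q(2^{-j})<\infty$, then $x$ is self-integrable and $e_2(h)\le3\sum_{j\ge0}q(2^{-j}h)$.
\item Let $\gamma>0$. The discrete signatures converge with $e(h)=O(h^\gamma)$ if and only if $q(h)=O(h^\gamma)$.
\end{enumerate}
\end{Thm}

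\begin{proof}
(i) Complete the packing to a partition $\bt$ of mesh at most $h$. By \eqref{eq:chen}, the symmetric part of $X-\SSig^2(x(\bt))$ is $\frac12\sum_{I\in\bt}x_I^{\otimes2}$.

(ii) Let $\bu\supseteq\bt$ and $|\bt|\le h$. Split each cell $J$ of $\bt$ into $J^-,J^0,J^+$, where now $J^0$ is a cell of $\bu$ containing the midpoint of $J$. Repeat on the non-degenerate $J^\pm$ until none are left. Summing over all splits,
\[
\SSig^2(x(\bu))-\SSig^2(x(\bt))=\sum_J\big(x_{J^-}\otimes x_{J^0}+x_{J^-}\otimes x_{J^+}+x_{J^0}\otimes x_{J^+}\big).
\]
The intervals $J^0$ form a packing. Two of the intervals $J^\pm$ overlap only if one is at most half as long as the other. So in each of the three families, the members with lengths in $(2^{-j-1}h,2^{-j}h]$ form a packing. Each family therefore has $Q\le\sum_jq(2^{-j}h)$. By \eqref{eq:CS}, the difference has norm at most three times this sum. Taking $h=2^{-k}$ gives the Cauchy property, and letting $|\bu|\to0$ gives the bound.

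(iii) Combine (i) and (ii) with Theorem~\ref{thm:main}.
\end{proof}

\begin{Rem}
Suppose that $\sum_{I,J\in\bt}|\langle x_I,x_J\rangle|^\rho\le R$ for all $\bt$, with $1\le\rho<2$. After a time change, $\|x_I\|^{2\rho}\le R|I|$. Then $q(h)\le R^{1/\rho}h^{1/\rho-1/2}$, and so $e(h)=O(h^{1/\rho-1/2})$. This is the exponent of the Gaussian estimates in \cite{FR}. In the present setting it holds without loss and without truncation.
\end{Rem}

\section{Sequentialization of non-smooth kernels}\label{sec:matern}

Let $\kernel(a,b)=\varphi(|a-b|)$ be a continuous positive definite kernel on $\RR^d$, with reproducing kernel Hilbert space $\calH$ and feature map $\phi$. We write $x=\phi\circ\sigma$. We say that $\kernel^+$ \emph{converges on} $\sigma$ if $\kernel^+(\sigma(\bs),\sigma(\bt))$ has a finite limit as $|\bs|,|\bt|\to0$. By Theorem~\ref{thm:main} this means that $x$ is self-integrable. By Corollary~\ref{cor:kernel}, the kernel values between any two such paths then converge as well.

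\begin{Def}
The kernel has \emph{index} $\nu\in(0,1)$ if $\varphi'(r)=-r^{2\nu-1}\chi(r)$, where $\chi\in C^1(0,\infty)$, the functions $\chi$ and $r\chi'$ are bounded, and $\chi(r)\to\chi_0>0$ and $r\chi'(r)\to0$ as $r\to0$.
\end{Def}

The Mat\'ern kernel $\varphi(r)=r^\nu K_\nu(r)$ with $\nu<1$ has index $\nu$, with $\chi(r)=r^{1-\nu}K_{1-\nu}(r)$. So does $\varphi(r)=\exp(-r^{2\nu})$. For $\nu=1/2$ both are multiples of the Laplace kernel. Rescaling the argument preserves the index.

\begin{Def}
Let $\alpha=k+\beta$ with an integer $k\ge0$ and $0<\beta\le1$. Then $\Lip^\alpha$ consists of the paths $\sigma:[0,1]\to\RR^d$ with $\beta$-H\"older $k$-th derivative. We let $\|\sigma\|_\alpha$ be the maximum of this H\"older constant and the uniform norms of the derivatives of orders $1,\dots,k$.
\end{Def}

\subsection{The region of convergence and the exact rate}

From now on, $c$ and $C$ are positive constants that may depend on $\varphi$ and $\alpha$, but not on $d$. Define
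\begin{equation}\label{eq:eps}
\varepsilon_\nu(h)=\begin{cases}h^{2\nu-1/2},&1/4<\nu<3/4,\\ h\sqrt{1+\log(1/h)},&\nu=3/4,\\ h,&3/4<\nu<1.\end{cases}
\end{equation}

\begin{Thm}\label{thm:phase}
Let $\kernel$ have index $\nu\in(0,1)$, and let $\alpha>0$ and $d\ge1$.
\begin{enumerate}[label=(\roman*)]
\item $\kernel^+$ converges on every $\sigma\in\Lip^\alpha$ if and only if $\nu>1/4$ and $2\nu\alpha\ge1$.
\item In that case, as $h\to0$,
\[
\sup_{\|\sigma\|_\alpha\le1}\ \sup_{|\bt|\le h}\big\|\SSig(\phi(\sigma(\bt)))-\Sig(\phi\circ\sigma)\big\|\ \asymp\ h^{2\nu\alpha-1}+\varepsilon_\nu(h).
\]
\end{enumerate}
\end{Thm}

Since $\|\phi(a)-\phi(b)\|^2=2\varphi(0)-2\varphi(|a-b|)$, this squared distance is at most $C|a-b|^{2\nu}$, and at least $c|a-b|^{2\nu}$ when $|a-b|$ is small. We also need a bound on the correlation of two increments.

\begin{Lem}\label{lem:corr}
Let $\theta=\min(1,2\nu)$. Let $a,b,a',b'\in\RR^d$ have diameter $D>0$, and put $r=|a-b|$ and $r'=|a'-b'|$. Then
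\[
|\langle\phi(b)-\phi(a),\phi(b')-\phi(a')\rangle|\le C\,(rr')^\theta D^{2\nu-2\theta}.
\]
\end{Lem}

\begin{proof}
The inner product is a mixed second difference of $\Phi(z)=\varphi(|z|)$. Assume $r\le r'$. The Hessian of $\Phi$ has eigenvalues $\varphi''(|z|)$ and $\varphi'(|z|)/|z|$, so its norm is at most $C|z|^{2\nu-2}$. If $D>4r'$, the segments $[a,b]$ and $[a',b']$ are at distance at least $D/2$. This gives the bound $Crr'D^{2\nu-2}$, which suffices because $rr'\le D^2$. If $D\le4r'$, we use that $\Phi$ is $\theta$-H\"older on the ball of radius $D$, with constant $CD^{2\nu-\theta}$. This gives the bound $Cr^\theta D^{2\nu-\theta}$, which again suffices.
\end{proof}

The upper bounds are contained in the next two propositions. They are proved in Appendices~\ref{app:smooth} and~\ref{app:critical}.

\begin{Prop}\label{prop:smooth}
Let $\nu>1/4$, $1<\alpha\le2$ and $\|\sigma\|_\alpha\le1$.
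\begin{enumerate}[label=(\roman*)]
\item $q(h)\le C(h^{2\nu\alpha-1}+\varepsilon_\nu(h))$ for $0<h\le1$.
\item If $2\nu\alpha=1$, then $x$ is self-integrable and $A(x)\le C$.
\end{enumerate}
\end{Prop}

\begin{Prop}\label{prop:critical}
Let $1/2\le\nu<1$, $2\nu\alpha=1$ and $\|\sigma\|_\alpha\le1$. Then $x$ is self-integrable and $A(x)\le C$.
\end{Prop}

\begin{proof}[Proof of Theorem~\ref{thm:phase}]
\emph{Convergence and upper bounds.} Let $\nu>1/4$. By rescaling it suffices to treat $\|\sigma\|_\alpha\le1$. If $2\nu\alpha=1$, the claims follow from Proposition~\ref{prop:smooth}(ii) or Proposition~\ref{prop:critical}, together with \eqref{eq:twosided}. Let $2\nu\alpha>1$. Then
\[
q(h)\le C\big(h^{2\nu\alpha-1}+\varepsilon_\nu(h)\big).
\]
For $\alpha\le1$ this follows from $Q\le\sum\|x_I\|^2$. For $1<\alpha\le2$ it is Proposition~\ref{prop:smooth}(i). For $\alpha>2$ it follows from the case $\alpha=2$, since $h^{4\nu-1}\le\varepsilon_\nu(h)$. Theorem~\ref{thm:gram}(ii) gives the same bound for $e_2(h)$. In particular $A(x)\le C$, and \eqref{eq:twosided} applies.

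\emph{Lower bounds.} By Theorem~\ref{thm:gram}(i) it suffices to bound $Q(\bt)$ from below, where $\bt$ is the uniform partition into $n=\lceil1/h\rceil$ cells $I_i$. Fix a unit vector $v\in\RR^d$.

For $\sigma(t)=cn^{-\alpha}\cos(\pi nt)v$, the increments $x_{I_i}$ agree up to sign. Hence $Q(\bt)=n\|x_{I_1}\|^2\ge cn^{1-2\nu\alpha}$.

For $\sigma(t)=tv$, the diagonal terms give $Q(\bt)^2\ge cn^{1-4\nu}$. If $\nu\ge3/4$, then also $-\varphi''(r)\ge cr^{2\nu-2}$ for small $r$. So for some $c_0>0$ and all $2\le|i-j|\le c_0n$,
\[
\langle x_{I_i},x_{I_j}\rangle=-\int_{I_i}\int_{I_j}\varphi''(|s-t|)\,ds\,dt\ge cn^{-2\nu}|i-j|^{2\nu-2}.
\]
This gives $Q(\bt)^2\ge cn^{1-4\nu}\sum_{2\le k\le c_0n}k^{4\nu-4}$. In all three regimes, $Q(\bt)\ge c\,\varepsilon_\nu(h)$ for small $h$.

\emph{Divergence.} If $\nu\le1/4$, the same diagonal terms show that $q(h)\not\to0$ for the straight line. Now let $2\nu\alpha<1$. Take a smooth $1$-periodic function $b$ that vanishes near the integers and has $b(1/2)=1$. Put $\delta_j=2^{-j^2}$, $\sigma(0)=0$ and
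\begin{equation}\label{eq:zigzag}
\sigma(t)=\delta_j^\alpha\,b(t/\delta_j)\,v,\qquad t\in[2^{-j},2^{1-j}],\quad j\ge1.
\end{equation}
The pieces are uniformly bounded in $\Lip^\alpha$ and vanish near their endpoints, so $\sigma\in\Lip^\alpha$. The $j$-th piece has $n_j=2^{1-j}/\delta_j$ half-periods, on which the increments of $x$ agree up to sign. Hence $q(\delta_j/2)\ge cn_j\delta_j^{2\nu\alpha}\to\infty$. In both cases Theorem~\ref{thm:gram}(i) excludes self-integrability.
\end{proof}

\begin{Rem}\label{rem:outside}
Let $2\nu\alpha=1$ and take the path \eqref{eq:zigzag}. For every $\rho<2$, the half-periods of its $j$-th piece give
\[
\sum_{I,J}|\langle x_I,x_J\rangle|^\rho=\Big(\sum_I\|x_I\|^\rho\Big)^2\ge cn_j^2\delta_j^\rho\to\infty.
\]
So the critical case is covered neither by Young's condition nor by the two-dimensional variation condition of \cite{FV}.
\end{Rem}

\subsection{The full Mat\'ern family}

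\begin{Cor}
Let $\kernel$ be the Mat\'ern kernel of any order $\nu>0$.
\begin{enumerate}[label=(\roman*)]
\item $\kernel^+$ converges on every path in $\Lip^\alpha$ if and only if $\nu>1/4$, $\alpha>1/2$ and $2\nu\alpha\ge1$.
\item Let $p\ge1$. Then $\kernel^+$ converges on every continuous path of finite $p$-variation if and only if $p<2$ and $p\le2\nu$.
\end{enumerate}
In particular, the Laplace kernel is the roughest Mat\'ern kernel whose sequentialization converges on all rectifiable paths.
\end{Cor}

\begin{proof}
(i) For $\nu<1$ this is Theorem~\ref{thm:phase}. For $\nu\ge1$, the map $\phi$ is $\mu$-H\"older for every $\mu<1$, so $\alpha>1/2$ suffices by Theorem~\ref{thm:gram}(ii). For necessity take $\sigma(t)=\sum_{j\ge0}4^{-j}\cos(16^j\pi t)v$, which is in $\Lip^{1/2}$. On the uniform partition $\bt$ into $16^n$ cells, all its increments have size at least $(2-\pi/3)4^{-n}$. Let $f=\phi(-3v)$. Since $|\sigma|\le4/3$ and $\varphi'<0$ on $(0,\infty)$, we get $\|f\|^2Q(\bt)\ge\sum_I\langle f,x_I\rangle^2\ge c$. Theorem~\ref{thm:gram}(i) excludes convergence.

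(ii) The continuous paths of finite $p$-variation are the time changes of paths in $\Lip^{1/p}$.
\end{proof}

\begin{Rem}
The lower bounds on rates concern the features, as does \eqref{eq:KO}. Equivalently, they concern the worst linear predictor of unit norm. An individual kernel value may converge faster.
\end{Rem}

\appendix

\section{Differentiable paths and proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

We use a Whitney decomposition of the path into almost straight pieces. Let $\calB$ consist of the maximal dyadic intervals $B\subseteq[0,1]$ with $\max_B|\dot\sigma|\ge2|B|^{\alpha-1}$. They have disjoint interiors and cover $\{\dot\sigma\ne0\}$. Since $|\dot\sigma|\le1$, each $B\in\calB$ has a dyadic parent, and the parent fails the condition. So $|\dot\sigma|\le4|B|^{\alpha-1}$ on $B$. By the H\"older bound, the component of $\dot\sigma$ in the direction of its largest value on $B$ is at least $|B|^{\alpha-1}$ throughout $B$. In particular, every chord within $B$ is at least a quarter as long as its arc.

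For real $n\ge1$ put $\Lambda(n)=n^{2\nu}\varepsilon_\nu(1/n)$. In the three regimes of \eqref{eq:eps}, this equals $n^{1/2}$, $(n(1+\log n))^{1/2}$ and $n^{2\nu-1}$ respectively.

\begin{Lem}\label{lem:straight}
Let $\calF$ be a packing of at most $n$ subintervals of some $B\in\calB$, whose arcs have lengths in $[\ell/8,\ell]$. Then $Q(\calF)\le C\ell^{2\nu}\Lambda(n)$.
\end{Lem}

\begin{proof}
Number the arcs chronologically. The endpoints of the $i$-th and $j$-th arcs have diameter at least $(1+|i-j|)\ell/32$. Lemma~\ref{lem:corr} gives
\[
Q(\calF)^2\le C\ell^{4\nu}\,n\sum_{1\le k\le n}k^{-4\min(\nu,1-\nu)}\le C\ell^{4\nu}\Lambda(n)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:smooth}]
(i) Let $\calF$ be a packing with lengths in $(h/2,h]$. Fix $B\in\calB$ with $n_B=|B|/h\ge1$. At most $2n_B$ members lie in $B$, and Lemma~\ref{lem:straight} applies to them with $\ell=4|B|^{\alpha-1}h$. At most two further members overlap $B$, and on these $|\dot\sigma|\le5|B|^{\alpha-1}$. So the members overlapping $B$ have
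\[
Q\le C\big(|B|^{\alpha-1}h\big)^{2\nu}\Lambda(n_B)=C|B|\,h^{2\nu\alpha-1}F(n_B),\qquad F(n)=n^{2\nu(\alpha-1)-1}\Lambda(n).
\]
On the members that overlap no such $B$ we have $|\dot\sigma|\le4h^{\alpha-1}$. There are at most $2/h$ of them, so they contribute at most $Ch^{2\nu\alpha-1}$. Since $\sum|B|\le1$, subadditivity gives
\[
Q(\calF)\le Ch^{2\nu\alpha-1}\max_{1\le n\le1/h}F(n).
\]
The function $F$ is a power of $n$, possibly multiplied by $(1+\log n)^{1/2}$. It is therefore bounded or increasing, and its maximum is at most $C(1+F(1/h))$. Finally, $h^{2\nu\alpha-1}F(1/h)=\varepsilon_\nu(h)$.

(ii) Here $p=2\nu=1/\alpha$ lies in $(1/2,1)$. Write $\sigma=\tilde\sigma\circ\tau$, where $\tau$ is arc length, so that $\tau(1)\le1$. The intervals $\tau(B)$ cover $[0,\tau(1)]$ up to a null set, and their lengths satisfy $\lambda_B\le4|B|^\alpha$. Let $\tilde q$ be the function $q$ of the path $\phi\circ\tilde\sigma$.

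Consider a packing in $[0,\tau(1)]$ with lengths in $(\ell/2,\ell]$. As in (i), the members overlapping a given $\tau(B)$ with $\lambda_B\ge\ell$ contribute at most $C\ell^p(\lambda_B/\ell)^{1/2}$ to $Q$. The remaining members number at most $(2/\ell)\sum_{\lambda_B<\ell}\lambda_B$, and each contributes at most $C\ell^p$. Hence
\[
\tilde q(\ell)\le C\sum_{B\in\calB}\lambda_B^p\min\big\{(\ell/\lambda_B)^{p-1/2},(\lambda_B/\ell)^{1-p}\big\}.
\]
Both exponents are positive, so $\sum_j\tilde q(2^{-j})\le C\sum_B\lambda_B^p\le C\sum_B|B|\le C$. Apply Theorem~\ref{thm:gram}(ii) on $[0,\tau(1)]$ and compose with $\tau$.
\end{proof}

\section{Critical H\"older paths and proof of Proposition~\ref{prop:critical}}\label{app:critical}

Let $p=2\nu\in[1,2)$, so that $|\sigma(s)-\sigma(t)|^p\le|s-t|$ and $\|x_I\|^2\le C|I|$. The proof of Theorem~\ref{thm:gram}(ii) adds the contributions of different scales. Here we also use that different scales are almost orthogonal.

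Put $\kappa=2/p-1\in(0,1]$. Define $\zeta(0)=0$ and $\zeta(z)=\min(1,z^{-\kappa})$ for $z>0$, and let $\psi(z)=\min(1,z)\zeta(z)$. Summing two geometric series gives
\begin{equation}\label{eq:psi}
\sum_{k\ge0}\psi(2^kz)\le C\zeta(z).
\end{equation}
The error will be measured by
\[
\eta(h)=\int_0^1\!\!\int_0^1\zeta\big(|\sigma(t)-\sigma(u)|^p/h\big)\,dt\,du.
\]
The integrand is non-decreasing in $h$. We have $\eta\le1$, and $\eta(h)\to0$ as $h\to0$ by dominated convergence.

Call a countable family of intervals \emph{sparse} if, for each $j$, almost every point lies in at most one member with length in $(2^{-j-1},2^{-j}]$.

\begin{Lem}\label{lem:sparse}
Every sparse family $\calT$ satisfies
\[
Q(\calT)^2\le C\int_0^1\sum_{I\in\calT}\ \sum_{a\in\partial I}|I|\,\psi\big(|\sigma(a)-\sigma(u)|^p/|I|\big)\,du.
\]
\end{Lem}

\begin{proof}
Fix $I\in\calT$ with $r=|\sigma_I|>0$, and write
\[
\sum_{J\in\calT}\langle x_I,x_J\rangle^2=\int_0^1\sum_{J\ni u}\frac{\langle x_I,x_J\rangle^2}{|J|}\,du.
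\]
Fix $u$ and let $m=\max_{a\in\partial I}|\sigma(a)-\sigma(u)|$, so that $m\ge r/2$. For $J\ni u$ with $\sigma_J\neq0$, put $R=|J|^{1/p}$. Lemma~\ref{lem:corr} gives $\langle x_I,x_J\rangle^2\le Cr^2|\sigma_J|^2D^{2p-4}$, where $|\sigma_J|\le R$ and $D\ge\max(|\sigma_J|,m-R)$. Since $1\le p<2$,
\[
\frac{\langle x_I,x_J\rangle^2}{|J|}\le
\begin{cases}Cr^2R^{p-2},&R\ge m/2,\\ Cr^2R^{2-p}m^{2p-4},&R<m/2.\end{cases}
\]
By sparseness, for almost every $u$ the sum over $J\ni u$ is at most $Cr^2m^{p-2}$. Finally, $r\le\min(2m,|I|^{1/p})$ implies $r^2m^{p-2}\le4|I|\,\psi(m^p/|I|)$.
\end{proof}

\begin{Lem}\label{lem:packing}
Every packing $\calF$ with lengths at most $h$ satisfies $Q(\calF)^2\le C\eta(h)$.
\end{Lem}

\begin{proof}
Let $I\in\calF$, $a\in\partial I$ and $w=|\sigma(a)-\sigma(u)|^p>0$. If $|t-a|\le w/4$, then $|\sigma(t)-\sigma(a)|\le w^{1/p}/2$, and so $0<|\sigma(t)-\sigma(u)|^p\le3w$. Therefore
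\[
\int_I\zeta\big(|\sigma(t)-\sigma(u)|^p/h\big)\,dt\ge\min(|I|,w/4)\,\zeta(3w/|I|)\ge\tfrac1{12}|I|\,\psi(w/|I|).
\]
Packings are sparse, so Lemma~\ref{lem:sparse} gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:critical}]
Fix a partition $\bt$ of mesh at most $h$, with cells $I_i=[t_i,t_{i+1}]$. We refine it along shifted dyadic grids. For $\xi\in(0,1)$ and $k\ge0$, let $\Gamma_k=(\xi+2^{-k}\mathbb Z)\cap(0,1)$. Let $\bt_k$ be obtained from $\bt$ by adding the points $t_i+|I_i|\Gamma_k$ for all $i$, and let $\bt_{-1}=\bt$. Call a cell of $\bt_k$ a \emph{boundary cell} if it has an endpoint in $\bt$, and an \emph{interior cell} otherwise.

The boundary cells of $\bt_k$ form a packing of total length at most $2^{1-k}$. By $\|x_I\|^2\le C|I|$ and Lemma~\ref{lem:packing}, this packing has $Q\le C\min(2^{-k},\sqrt{\eta(h)})$.

The interior cells of $\bt_k$ in $I_i$ have length $2^{-k}|I_i|$. So the interior cells of all the $\bt_k$ together form a sparse family $\calT_\xi$. Each point is an endpoint of at most two cells of $\bt_k$. Moreover $\int_0^1\sum_{z\in\Gamma_k}f(z)\,d\xi=2^k\int_0^1f$ for measurable $f\ge0$. Lemma~\ref{lem:sparse} and \eqref{eq:psi} now give
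\[
\int_0^1Q(\calT_\xi)^2\,d\xi\le C\int_0^1\sum_i\int_{I_i}\sum_{k\ge0}\psi\big(2^k|\sigma(t)-\sigma(u)|^p/|I_i|\big)\,dt\,du\le C\eta(h).
\]
Choose $\xi$ with $Q(\calT_\xi)^2\le C\eta(h)$.

In passing from $\bt_{k-1}$ to $\bt_k$, each cell is either kept or split into two cells $J',J''$. A split adds $x_{J'}\otimes x_{J''}$ to $\SSig^2$, and no interval is created twice. By \eqref{eq:CS} and subadditivity of $Q$, for all $n$,
\begin{equation}\label{eq:omega}
\|\SSig^2(x(\bt_n))-\SSig^2(x(\bt))\|\le\omega(h):=C\sum_{k\ge0}\min\big(2^{-k},\sqrt{\eta(h)}\big).
\end{equation}
The function $\omega$ is bounded by $C$ and tends to zero with $h$.

It remains to remove the dependence on the chosen refinements. Since $\nu\ge1/2$, the function $\varphi$ is Lipschitz on bounded sets. So $f_z(t)=\langle\phi(z),x(t)\rangle$ is $(1/p)$-H\"older for each $z\in\RR^d$. By Young's theorem \cite{Young}, the Riemann--Stieltjes integral of two real H\"older functions exists when their exponents add up to more than $1$. Hence
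\[
\langle\SSig^2(x(\bt_n)),\phi(z)\otimes\phi(z')\rangle\longrightarrow\int_0^1\big(f_z-f_z(0)\big)\,df_{z'}.
\]
These tensors span a dense subspace of $\calH^{\otimes2}$, and the sequence $\SSig^2(x(\bt_n))$ is bounded. It therefore converges weakly to a tensor $X$ that depends on neither $\bt$ nor $\xi$. By \eqref{eq:omega} and weak lower semicontinuity of the norm, $\|\SSig^2(x(\bt))-X\|\le\omega(h)$ for every $\bt$ of mesh at most $h$. This proves both claims.
\end{proof}

\end{document}
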